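\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red, urlcolor=black]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\fal}{\mathrm{fal}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{theorem}{Theorem}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Near-$2^n$ Lower Bounds for Small-Space Refutations\\ of Random CNFs of Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We show that a random CNF with $n$ variables, width $k = \lceil C \log n \rceil$ and $2^k n$ clauses requires refutations of size $2^{(1-\eta)n}$ in \emph{every} proof system whose lines come from a fixed set of $2^{n^c}$ Boolean functions, provided that the proof keeps at most $n^c$ lines in memory, or is tree-like, or has depth at most $n$.
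    Here $C$ depends only on $c$ and $\eta$, and any sound inference from two premises is allowed.
    Bounds of this strength were known for fragments of resolution and of resolution over parities.
    Ours also cover cutting planes and Frege systems with lines of fixed polynomial size.
    The same argument shows that on uniquely satisfiable formulas of logarithmic width, PPSZ must guess almost all variables, under every variable order and with any inference rule that has subexponential-length derivations in fixed polynomial space.
\end{abstract}

\section{Introduction}\label{intro}

Exhaustive search decides whether a CNF on $n$ variables is satisfiable in about $2^n$ steps and needs almost no memory.
The classical improvements for $k$-CNF, such as PPSZ \cite{PPSZ05, Her14}, mix the search with \emph{inference}: a variable is not guessed if its value follows from a few clauses.
This saves a $\Theta(1/k)$ fraction of the exponent.
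Liu \cite{Liu20} gave a simple deterministic version of PPSZ for formulas with few solutions, in which a good variable order is found by hashing.
It is natural to ask how much more can be saved by better orders and stronger inference.

For fixed $k$, the Exponential Time Hypothesis was refuted in October 2026 by Anthropic and by OpenAI (see the accounts in \cite{Maj26, MIT26}), and strong proof systems have subexponential refutations \cite{US26}.
For unbounded width, the hypothesis that CNF-SAT requires time $2^{(1-o(1))n}$ is still open \cite{MIT26}.
Unconditional evidence for such hypotheses comes from lower bounds of the form $2^{(1-\eta)n}$, for arbitrarily small $\eta$, on the size of refutations.

Few such bounds are known.
Pudl\'{a}k and Impagliazzo \cite{PI00} proved one for tree-like resolution.
Beck and Impagliazzo \cite{BI13} extended it to regular resolution, and Bonacina and Talebanfard \cite{BT16, BT17} improved the savings and allowed a small amount of irregularity.
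Efremenko and Itsykson \cite{EI25} obtained one for resolution over parities of depth $n$.
Each of these proofs depends on the shape of the lines.
To our knowledge, no such bound was known for resolution with polynomially many clauses in memory, or for tree-like cutting planes.

The closest work that does not depend on the shape of the lines is by de Rezende, Engstr\"{o}m, Ghannane and Risse \cite{REGR26}.
They fix an arbitrary set of lines of bounded cardinality, draw the formula from a much larger family, and prove superpolynomial lower bounds for tree-like refutations with semantic inference.

In this paper, we adopt their way of fixing the lines and prove that for random formulas of sufficiently large logarithmic width, exhaustive search is nearly optimal among all refutations that use fixed polynomial space.
The refutation may reuse lines, have any depth, and read the input clauses as often as it likes.
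Unlike the resolution bounds of \cite{PI00, BI13, BT16, BT17}, ours says nothing about constant width.

\subsection{Techniques and Main Result}

At any moment, what a sound proof knows is described by the set of assignments that it still considers possible.
So let $\cA$ be a family of at most $2^s$ subsets of $\{0,1\}^n$, one for each state of an $s$-bit memory.
An \emph{$\cA$-refutation} of $F$ of \emph{length} $L$ is a sequence $\{0,1\}^n = A_0, A_1, \dots, A_L = \emptyset$ of members of $\cA$ in which all assignments dropped in any one step falsify a common clause of $F$.
A step may also put assignments back, which is how the proof forgets.

\begin{theorem}[Main Result]\label{thm_main}
    Let $s \ge 4n$, $200 \ln s \le k \le n$ and $2^k n \le m \le 2^k n^2$, and fix a family $\cA$ of at most $2^s$ subsets of $\{0,1\}^n$.
    With probability $1 - o(1)$, a random $k$-CNF with $n$ variables and $m$ clauses is unsatisfiable and all its $\cA$-refutations have length at least
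    \begin{equation*}
        2^{(1 - \varepsilon) n - 1}, \qquad \varepsilon = 2 \rho\left( \frac{8 \ln s}{k} \right),
    \end{equation*}
    where $\rho$ is the binary entropy function.
\end{theorem}

A single step can drop a $2^{-k}$ fraction of the cube, so the number of dropped assignments is a poor measure of progress.
We measure a set by its \emph{core}, which is what remains after repeatedly deleting the assignments that falsify a clause of noticeable weight in the set.
The proof has two parts:
\begin{enumerate}
    \item If a set has a short description, then only a few clauses of a random formula are used in computing its core.
    \item As a consequence, core size is subadditive on such sets, up to a factor $1 + O(1/n)$ and an additive term $2^{\varepsilon n}$.
\end{enumerate}
The set $A_a \setminus A_b$ dropped during a time interval has a description of $2s$ bits, however long the interval is.
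We can therefore halve the time axis $n$ times and lose only a constant factor.
One step has a core smaller than $2^{\varepsilon n}$, while the whole refutation has a core of size $2^n$.

The deletion process resembles the closure operation on expanders \cite{AR03}.
The recursive subdivision of time was used for time-space trade-offs in \cite{BBI12}.
Together with a companion bound for proofs of bounded depth, Theorem~\ref{thm_main} gives the following for formulas of polynomial size (see \S\ref{subsec_systems} for the definitions).

\begin{theorem}\label{thm_poly}
    For all constants $c \ge 1$ and $\eta > 0$ there is a constant $C$ with the following property.
    Fix a set $\cL$ of at most $2^{n^c}$ Boolean functions on $n$ variables, and let $F$ be a random $k$-CNF with $k = \lceil C \log n \rceil$ and $2^k n$ clauses.
    With probability $1 - o(1)$, $F$ is unsatisfiable and every semantic refutation of $F$ with lines in $\cL$ has
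    \begin{enumerate}
        \item size at least $2^{(1-\eta) n}$, if it has space at most $n^c$, or is tree-like, or has depth at most $n$;
        \item size at least $2^{n^2 / (20 D) - 3}$, if it has depth $D$.
    \end{enumerate}
\end{theorem}

This applies to resolution, to resolution over parities, to cutting planes with unbounded coefficients, and to Frege systems with lines of fixed polynomial size.
Random formulas of logarithmic width were known to be hard for unrestricted cutting planes \cite{FPPR17, HP17}, with smaller exponents.

The memory in Theorem~\ref{thm_main} is smaller than the formula.
This cannot be avoided when inference is semantic, since a proof that can store $F$ finishes in $m$ steps.
In fact, for $s \ge n^8$ and $k = o(n)$ the value of $\varepsilon$ is optimal up to a factor $O(\log (k / \log s))$ (Theorem~\ref{thm_upper}).
Our method also limits PPSZ on uniquely satisfiable formulas of the same width: with an inference rule that has small-space derivations of length $L$, every variable order needs $(1 - \varepsilon) n - \log L - o(n)$ guesses (Theorem~\ref{thm_ppsz}).

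\section{Preliminaries}\label{pre}

We first fix the notation and the parameters, and then describe the proof systems to which the bounds apply.

\subsection{Notations}

An \emph{assignment} is a point of $\{0,1\}^n$.
For a clause or Boolean function $f$, let $\fal(f)$ be the set of assignments that falsify it.
We write $\log$ for the base-two logarithm and $\rho(\delta) = -\delta \log \delta - (1-\delta) \log (1-\delta)$.
For $\delta \le 1/2$ we have $\rho(\delta) \ge 2\delta$, and a Hamming ball of radius $\delta n$ has at most $2^{\rho(\delta) n}$ points.

A \emph{random clause} consists of a uniformly chosen set of $k$ variables with independent uniform signs.
A \emph{random $k$-CNF} is a list of $m$ independent random clauses.
In a \emph{planted $k$-CNF} with solution $\alpha$, each clause is in addition conditioned on being satisfied by $\alpha$.
This conditioning at most doubles the probability of any event about one clause.

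Throughout, $n$ is sufficiently large, $s \ge 4n$ is an integer, $k \le n$, and $2^k n \le m \le 2^k n^2$.
A random $k$-CNF is then satisfiable with probability at most $2^n (1 - 2^{-k})^m \le (2/e)^n$.
We treat two ranges of $s$ at once.

\begin{definition}\label{def_adm}
    A number $\varepsilon$ is \emph{admissible} if one of the following holds:
    \begin{enumerate}
        \item $k \ge 200 \ln s$ and $\varepsilon = 2\rho(8 \ln s / k)$. In this case $\varepsilon < 1/2$. \label{adm_1}
        \item For a constant $\gamma \in (0,1)$ we have $sn \le 2^{(1-\gamma) k}$, $k \le c_\gamma n$ and $\varepsilon = 1 - c_\gamma$, where $c_\gamma = 2^{-r} / (3r)$ and $r = \lceil 6 / \gamma \rceil$. In this case $n$ is large in terms of $\gamma$. \label{adm_2}
    \end{enumerate}
\end{definition}

In the rest of the paper $\varepsilon$ is admissible, and
\begin{equation*}
    B \coloneqq 2^{\varepsilon n}, \qquad \theta \coloneqq \frac{1}{4sn}.
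\end{equation*}
In both cases $2^{-k} < \theta$.

\subsection{The Proof Systems}\label{subsec_systems}

The following model is in the spirit of the semantic derivations of \cite{ABRW02}, with memory measured in bits.

\begin{definition}\label{def_derivation}
    Let $\cA$ be a family of subsets of $\{0,1\}^n$.
    An \emph{$\cA$-derivation} from $F$ of \emph{length} $L$ is a sequence $A_0, \dots, A_L \in \cA$ such that for every $t \in [L]$ some clause $C$ of $F$ has $A_{t-1} \setminus A_t \subseteq \fal(C)$.
    The derivation \emph{excludes} the assignments in $A_0 \setminus A_L$.
    It is an \emph{$\cA$-refutation} if it excludes all assignments.
\end{definition}

The family $\cA$ is arbitrary and need not be computable, but it is always fixed before $F$ is drawn.

\begin{remark}
    Consider any nondeterministic machine with $2^s$ states that is fed one clause per step and accepts only unsatisfiable sequences of clauses.
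    Assign to each state the set of assignments that satisfy some sequence leading to that state.
    An accepting run on clauses of $F$, in any order and with repetitions, is then an $\cA$-refutation, where $\cA$ consists of these sets.
\end{remark}

\begin{definition}\label{def_semantic}
    Let $\cL$ be a set of Boolean functions on $\{0,1\}^n$.
    A \emph{semantic refutation} of $F$ with lines in $\cL$ is a sequence $f_1, \dots, f_L \in \cL$ with $f_L \equiv 0$, in which each line is either \emph{initial}, meaning implied by one clause of $F$, or is implied by two designated earlier lines, its \emph{premises}.
    Its \emph{size} is $L$.
    Its \emph{depth} is the number of edges on a longest path in the graph directed from lines to their premises.
    It is \emph{tree-like} if every line is a premise of at most one line.
    The \emph{memory} at time $t$ consists of $f_t$ and the earlier lines that are premises of a line after $f_t$, and the \emph{space} is the largest number of lines in memory.
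\end{definition}

As Boolean functions, there are at most $3^n + 1$ clauses, $2^{O(n^2)}$ disjunctions of parities, $2^{O(n^2)}$ linear inequalities, and $2^{O(t \log t)}$ circuits of size $t \ge n$.
Hence Definition~\ref{def_semantic} covers the systems listed after Theorem~\ref{thm_poly}.
Extension variables are not allowed.

\begin{lemma}\label{lem_convert}
    Given $\cL$ with $|\cL| \le 2^{\ell}$ and an integer $w$, there is a family $\cA$ of size at most $2^{(\ell+1) w}$ such that every semantic refutation with lines in $\cL$, size $L$ and space at most $w$ yields an $\cA$-refutation of length $L$.
\end{lemma}
\begin{proof}
    Let $\cA$ consist of the solution sets of conjunctions of at most $w$ lines.
    Let $A_0 = \{0,1\}^n$, and let $A_t$ be the solution set of the memory at time $t$.
    An assignment in $A_{t-1} \setminus A_t$ falsifies $f_t$.
    If $f_t$ is initial, all such assignments falsify the clause that implies $f_t$.
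    Otherwise there is no such assignment, because both premises are in memory at time $t-1$.
\end{proof}

We also use the standard fact that a tree-like refutation of size $L$ can be reordered to have space at most $\log L + 2$, by always deriving the larger subtree first (cf. \cite{ET01}).

\section{Lower Bound for the Small-Space Case}\label{sec_space}

In this section $F$ is a random or planted $k$-CNF.
A clause $C$ is \emph{heavy} for a nonempty set $M \subseteq \{0,1\}^n$ if $|M \cap \fal(C)| \ge \theta |M|$.
Our measure of progress is defined by Algorithm~\ref{alg_core}, which is used only in the analysis.

\begin{algorithm}[h]
\caption{$\textsf{Core}(F, M)$}
\label{alg_core}
\begin{algorithmic}[1]
\REQUIRE $k$-CNF $F$, set $M \subseteq \{0,1\}^n$
\ENSURE set of assignments $\core(M)$, set of clauses $K(M)$
\STATE set $N \coloneqq M$ and $K \coloneqq \emptyset$
\WHILE {$|N| \ge B$ and some clause of $F$ is heavy for $N$}
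    \STATE let $C$ be the first such clause, add $C$ to $K$, and set $N \coloneqq N \setminus \fal(C)$
\ENDWHILE
\RETURN $N$ as $\core(M)$ and $K$ as $K(M)$
\end{algorithmic}
\end{algorithm}

\begin{definition}
    Let $\mu(M) \coloneqq |\core(M)|$. The set $M$ is \emph{tame} if $|K(M)| \le s$.
\end{definition}

Thus $\core(M)$ consists of the points of $M$ that satisfy all clauses in $K(M)$.
If $\mu(M) \ge B$, then no clause of $F$ is heavy for $\core(M)$.
Since $2^{-k} < \theta$, no clause is heavy for the whole cube, and so
\begin{equation}\label{eq_cube}
    \mu(\{0,1\}^n) = 2^n.
\end{equation}

The goal of this section is the following lemma.

\begin{lemma}[Main Lemma]\label{lem_main}
    Fix a family $\cA$ of at most $2^s$ sets.
    With probability at least $1 - 2^{-s}$, for every $\cA$-derivation $A_0, \dots, A_L$ from $F$ with $1 \le L \le 2^n$, the set $A_0 \setminus A_L$ is tame and
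    \begin{equation*}
        \mu(A_0 \setminus A_L) \le 2BL.
    \end{equation*}
\end{lemma}

It implies the next theorem, whose first case is Theorem~\ref{thm_main}.

\begin{theorem}\label{thm_space}
    Let $\varepsilon$ be admissible and fix a family $\cA$ of at most $2^s$ sets.
    With probability $1 - o(1)$, a random $k$-CNF is unsatisfiable and all its $\cA$-refutations have length at least $2^{(1-\varepsilon) n - 1}$.
\end{theorem}
\begin{proof}
    Unsatisfiability was shown in \S\ref{pre}.
    For a refutation of length $L \le 2^n$, Equality~(\ref{eq_cube}) and Lemma~\ref{lem_main} give $2^n \le 2BL$.
\end{proof}

The second case says that for $k \le c_\gamma n$ the length remains $2^{\Omega(n)}$ up to $s = 2^{(1-\gamma) k} / n$, which is close to the size of the formula when $k \gg \log n$.

We show in \S\ref{subsec_heavy} that heavy clauses are rare and in \S\ref{subsec_tame} that $\mu$ is nearly subadditive.
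Lemma~\ref{lem_main} is proved in \S\ref{subsec_main}.

\subsection{Heavy Clauses}\label{subsec_heavy}

The next estimate is a form of the principle that a random set of coordinates of a high-entropy source still has entropy \cite{NZ96}.

\begin{lemma}\label{lem_heavy}
    If $|M| \ge B$, then a random clause is heavy for $M$ with probability at most $1 / (2ms)$.
\end{lemma}
\begin{proof}
    Let $w(C) \coloneqq |M \cap \fal(C)| / |M|$ and let $p \coloneqq \Pr[w(C) \ge \theta]$.
    Draw $r$ independent uniform points of $M$, and let $a$ be the fraction of the coordinates on which all of them agree.
    They all falsify a clause only if its variables are among these coordinates, and then exactly one choice of signs works.
    Therefore
    \begin{equation}\label{eq_moment}
        \theta^r p \le \E\left[ w(C)^r \right] = 2^{-k} \, \E\left[ \binom{an}{k} \Big/ \binom{n}{k} \right] \le 2^{-k} \, \E\left[ a^k \right].
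    \end{equation}

    In case~\ref{adm_1} of Definition~\ref{def_adm}, take $r = 2$ and $\delta = 8 \ln s / k$.
    The two points are within distance $\delta n$ with probability at most $2^{\rho(\delta) n} / B = 2^{-\rho(\delta) n} \le e^{-\delta k}$.
    Otherwise $a^k \le e^{-\delta k}$.
    Hence $\E[a^k] \le 2 e^{-\delta k} = 2 s^{-8}$, and Inequality~(\ref{eq_moment}) gives
    \begin{equation*}
        2mp \le 2 n^2 \cdot (4sn)^2 \cdot 2 s^{-8} = 64 n^4 s^{-6} \le 1/s.
    \end{equation*}

    In case~\ref{adm_2}, take $r = \lceil 6 / \gamma \rceil$ and write $c = c_\gamma$.
    For $r$ uniform points of the whole cube, $an$ is binomial with mean $2^{1-r} n$.
    By the Chernoff bound, $a \ge 2^{2-r}$ has probability at most $\exp(-2^{1-r} n / 3) = e^{-2crn}$.
    Drawing the points from $M$ multiplies probabilities by at most $(2^n / B)^r = 2^{crn}$, so for $M$ this event has probability at most $2^{-crn} \le 2^{-rk}$.
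    Hence $\E[a^k] \le 2 \cdot 2^{(2-r) k}$.
    Using $1/\theta \le 4 \cdot 2^{(1-\gamma) k}$ and $n^2 \le 2^k$, we get
    \begin{equation*}
        2mp \le 4^{r+1} n^2 \, 2^{(2 - \gamma r) k} \le 4^{r+1} 2^{-3k} \le 2^{-k} \le 1/s
    \end{equation*}
    for large $n$.
\end{proof}

\subsection{Tame Sets}\label{subsec_tame}

\begin{lemma}\label{lem_tame}
    For every fixed set $M$ and integer $j \ge 1$, $\Pr[|K(M)| \ge j] \le s^{-j}$.
    Consequently, all members of a fixed family of at most $2^{2s}$ sets are tame with probability at least $1 - 2^{-s}$.
\end{lemma}
\begin{proof}
    Let $C_1, \dots, C_m$ be the clauses of $F$.
    Algorithm~\ref{alg_core} never selects a clause twice, because no remaining point falsifies a selected clause.
    Fix distinct indices $i_1, \dots, i_j$ and let
    \begin{equation*}
        N_t \coloneqq M \setminus \left( \fal(C_{i_1}) \cup \dots \cup \fal(C_{i_t}) \right).
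    \end{equation*}
    If these are the first $j$ selected indices, then for every $t \in [j]$ we have $|N_{t-1}| \ge B$ and $C_{i_t}$ is heavy for $N_{t-1}$.
    The set $N_{t-1}$ is determined by $C_{i_1}, \dots, C_{i_{t-1}}$, and $C_{i_t}$ is independent of these clauses.
    By Lemma~\ref{lem_heavy}, the $t$-th condition has conditional probability at most $1/(ms)$, also in the planted model.
    Summing $(ms)^{-j}$ over the at most $m^j$ index sequences proves the first claim.
    The second follows from $2^{2s} s^{-s} \le 2^{-s}$.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem_cover}
    Let $M \subseteq \{0,1\}^n$.
    \begin{enumerate}
        \item If $M \subseteq \fal(C)$ for a clause $C$ of $F$, then $\mu(M) < B$. \label{cov_1}
        \item If $\mu(M) \ge B$ and $M \subseteq M_1 \cup \dots \cup M_j$ for tame sets $M_i$, then at most a $j / (4n)$ fraction of $\core(M)$ lies outside $\core(M_1) \cup \dots \cup \core(M_j)$. \label{cov_2}
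    \end{enumerate}
\end{lemma}
\begin{proof}
    Suppose $\mu(M) \ge B$, so that no clause of $F$ is heavy for $\core(M)$.
    Then $\core(M)$ is not contained in any $\fal(C)$, which proves (\ref{cov_1}).
    For (\ref{cov_2}), a point of $\core(M)$ outside all the sets $\core(M_i)$ lies in $M_i \setminus \core(M_i)$ for some $i$, and so falsifies a clause in $K(M_i)$.
    There are at most $js$ such clauses, and each is falsified by less than a $\theta$ fraction of $\core(M)$.
    Finally, $js\theta = j / (4n)$.
\end{proof}

Let $\kappa \coloneqq (1 - \frac{1}{2n})^{-1}$, so that $\kappa^n \le 2$ by Bernoulli's inequality.
Lemma~\ref{lem_cover} with $j = 2$ shows that whenever $M \subseteq M_1 \cup M_2$ and $M_1, M_2$ are tame,
\begin{equation}\label{eq_subadd}
    \mu(M) \le \max\left\{ B,\ \kappa \cdot \left( \mu(M_1) + \mu(M_2) \right) \right\}.
\end{equation}

\subsection{Proof of the Main Lemma}\label{subsec_main}

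The family $\{A \setminus A' \mid A, A' \in \cA\}$ has at most $2^{2s}$ members and does not depend on $F$.
By Lemma~\ref{lem_tame}, all of them are tame with probability at least $1 - 2^{-s}$.
Assume that this happens.

Given a derivation $A_0, \dots, A_L$, let $M_{a,b} \coloneqq A_a \setminus A_b$.
We prove by induction on $j \ge 0$ that
\begin{equation}\label{eq_interval}
    \mu(M_{a,b}) \le \kappa^j (b - a) B \qquad \text{whenever } 1 \le b - a \le 2^j.
\end{equation}
If $b - a = 1$, this follows from Definition~\ref{def_derivation} and Lemma~\ref{lem_cover}(\ref{cov_1}).
Otherwise $j \ge 1$. Let $t = \lfloor (a+b)/2 \rfloor$, so that $t - a$ and $b - t$ lie between $1$ and $2^{j-1}$.
A point of $M_{a,b}$ belongs to $M_{t,b}$ if it is in $A_t$, and to $M_{a,t}$ if it is not.
By Inequality~(\ref{eq_subadd}) and the induction hypothesis,
\begin{equation*}
    \mu(M_{a,b}) \le \max\left\{ B,\ \kappa \cdot \kappa^{j-1} \left( (t - a) + (b - t) \right) B \right\} = \kappa^j (b-a) B.
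\end{equation*}
Taking $j = n$, $a = 0$ and $b = L$ in (\ref{eq_interval}) proves Lemma~\ref{lem_main}, and with it Theorems~\ref{thm_space} and~\ref{thm_main}.

\subsection{A Nearly Matching Upper Bound}\label{subsec_upper}

Theorem~\ref{thm_main} bounds the savings by $O(\frac{\log s}{k} \log \frac{k}{\log s})$.
The next theorem shows that, for $s \ge n^8$ and $k = o(n)$, savings $\Omega(\frac{\log s}{k})$ can be attained.

\begin{theorem}\label{thm_upper}
    Let $s \ge n^8$ and $k \ge 200 \ln s$.
    There is a family $\cA$ of at most $2^s$ sets such that with probability $1 - o(1)$, a random $k$-CNF has an $\cA$-refutation of length at most $2s \cdot 2^{(1 - \frac{\ln s}{2k}) n}$.
\end{theorem}
\begin{proof}
    Let $r = \lfloor n \ln s / (2k) \rfloor$ and $t = \lceil 6 n^2 \sqrt{s} \rceil \le s$.
    The \emph{prefix} of an assignment is the integer written by its first $n - r$ bits.
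    A clause is \emph{live} for a prefix $u$ if $u$ satisfies none of its literals.

    Let $j$ be the number of variables of a random clause that are among the last $r$.
    The clause is live for $u$ with probability
    \begin{equation*}
        2^{-k} \, \E[2^j] \le 2^{-k} \sum_{i=0}^{k} \binom{k}{i} \left( \frac{r}{n} \right)^i \le 2^{-k} e^{kr/n} \le 2^{-k} \sqrt{s}.
    \end{equation*}
    So the expected number of live clauses is at most $t/6$, and their number exceeds $t$ with probability at most $2^{-t}$ by the Chernoff bound.
    Thus with probability $1 - o(1)$, $F$ is unsatisfiable and every prefix has at most $t$ live clauses.

    For a list $J$ of at most $t$ clauses of width $k$, let $A(u, J)$ consist of the assignments with prefix greater than $u$, together with those that have prefix $u$ and satisfy $J$.
    Let $\cA$ be the family of these sets.
    Its size is at most $2^n ((2n)^k + 1)^t \le 2^s$.
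    Start from $A(0, \emptyset) = \{0,1\}^n$.
    From $A(u, \emptyset)$, add the live clauses of $u$ to $J$ one at a time.
    Since $F$ is unsatisfiable, this leads to $A(u+1, \emptyset)$, or to $\emptyset$ after the last prefix.
    The total length is at most $t \cdot 2^{n-r}$.
\end{proof}

\section{Lower Bound for the Bounded-Depth Case}\label{sec_depth}

We now allow unlimited space and bound the depth instead.
We follow the proof for about $n$ steps from a line with a large core, reach another such line, and start again.
Walks with restarts were used for resolution over parities in \cite{AI25}, and for that system a quadratic trade-off between depth and the logarithm of size is known \cite{LZ26}.

\begin{theorem}\label{thm_depth}
    Let $\varepsilon$ be admissible and fix a set $\cL$ of at most $2^{s/n}$ Boolean functions.
    With probability $1 - o(1)$ over a random $k$-CNF $F$, every semantic refutation of $F$ with lines in $\cL$, size $L$ and depth $D$ satisfies
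    \begin{equation*}
        \log L \ge 2 (1 - \varepsilon) n - D - 13 \qquad \text{and} \qquad \log L \ge \frac{((1-\varepsilon) n - 6)^2}{4D} - 3.
    \end{equation*}
\end{theorem}

Consider the intersections of at most $n+1$ sets, each of which is $\fal(f)$ or its complement for some $f \in \cL$.
There are at most $2^{(s/n + 2)(n+1)} \le 2^{2s}$ of them.
By Lemma~\ref{lem_tame} we may assume that they are all tame.
Fix a refutation of size $L$.
For a line $f$, write $\mu(f) \coloneqq \mu(\fal(f))$.

\begin{lemma}\label{lem_phase}
    If $d \ge 0$ is an integer and $\mu(f) \ge 2^{d+4} B$, then there is a path of exactly $d$ edges from $f$ to a line $g$ with $\mu(g) \ge \mu(f) / (8L)$.
\end{lemma}
\begin{proof}
    Note that $d \le n$.
    We build a binary tree whose vertices are pairs $(P, g)$, where $g$ is a line and $P \subseteq \fal(g)$.
    The root is $(\fal(f), f)$.
    A vertex $(P, g)$ is a leaf if it has depth $d$ or $g$ is initial.
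    Otherwise let $g_1, g_2$ be the premises of $g$, and give the vertex the children
    \begin{equation*}
        (P \cap \fal(g_1),\ g_1) \qquad \text{and} \qquad (P \setminus \fal(g_1),\ g_2).
    \end{equation*}
    The second set lies in $\fal(g_2)$ by soundness.
    All sets in the tree are tame, and the sets at the leaves are pairwise disjoint.

    Apply Inequality~(\ref{eq_subadd}) at each of the fewer than $2^d$ inner vertices, bounding the maximum by a sum.
    As $\kappa^d \le 2$, this gives
    \begin{equation*}
        \mu(f) \le 2 \Big( 2^d B + \sum_{\text{leaves } (P,g)} \mu(P) \Big).
    \end{equation*}
    The leaves with $\mu(P) < B$ contribute at most $2^d B$ to the sum.
    Consider any other leaf $(P, g)$.
    By Lemma~\ref{lem_cover}(\ref{cov_1}), $g$ is not initial, so the leaf has depth $d$.
    By Lemma~\ref{lem_cover}(\ref{cov_2}) with $j = 1$, at least half of $\core(P)$ lies in $\core(\fal(g))$.

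    Let $G$ be the set of lines that occur at depth $d$.
    Since the sets at the leaves are disjoint, the leaves with $\mu(P) \ge B$ contribute at most $2 \sum_{g \in G} \mu(g)$.
    Hence
    \begin{equation*}
        \mu(f) \le 2^{d+2} B + 4 \sum_{g \in G} \mu(g) \le \frac{\mu(f)}{4} + 4 \sum_{g \in G} \mu(g),
    \end{equation*}
    and the lemma follows from $|G| \le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_depth}]
    Let $h(f) \coloneqq \log (\mu(f) / B) - 4$ and $\lambda \coloneqq \log L + 3$.
    By Equality~(\ref{eq_cube}), the last line has $h(f_L) = H \coloneqq (1-\varepsilon) n - 4$.
    By Lemma~\ref{lem_phase}, from any line $f$ with $h(f) \ge 0$ there is a path of $\lfloor h(f) \rfloor$ edges to a line $g$ with $h(g) \ge h(f) - \lambda$.
    Concatenating these paths gives
    \begin{equation*}
        D \ge \sum_{j \ge 0} \max\{ 0,\ H - j \lambda - 1 \}.
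    \end{equation*}
    The terms $j = 0, 1$ give $D \ge 2H - \lambda - 2$, which is the first bound.
    At least $H / (2\lambda)$ terms have $j \lambda \le H/2$, and each of these is at least $H/2 - 1$.
    So $D \ge (H-2)^2 / (4\lambda)$, which is the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poly}]
    Let $s = \lceil n^{2c+2} \rceil$.
    Choose $C$ so that $k \ge 200 \ln s$ and $\varepsilon = 2\rho(8 \ln s / k) \le \eta / 3$ for large $n$.
    A tree-like refutation of size at most $2^n$ can be reordered to have space at most $n + 2$.
    Lemma~\ref{lem_convert} with $w = \lfloor n^c \rfloor + 2$ gives a family of at most $2^s$ sets, so Theorem~\ref{thm_main} covers the refutations that are tree-like or have space at most $n^c$.
    Both claims about depth follow from Theorem~\ref{thm_depth}, using $\varepsilon \le \eta/3$ for the first and $\varepsilon < 1/2$ for the second.
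\end{proof}

\section{Lower Bound for the Unique Case}\label{sec_unique}

PPSZ sets the variables in some order $\sigma$, inferring a value when it can and guessing it otherwise.
Its cost on a formula with unique solution $\alpha$ is governed by the number $G(\alpha, \sigma)$ of guesses on the way to $\alpha$.
A randomized try with order $\sigma$ succeeds with probability $2^{-G(\alpha, \sigma)}$.
The deterministic version in \cite{Liu20} enumerates guess vectors of increasing length, and cannot succeed before the length reaches $\min_\sigma G(\alpha, \sigma)$.

Hard instances of constant width are known for inference from small subformulas and for bounded-width resolution \cite{PST17, ST20}.
For logarithmic and larger width, we can treat all inference rules with short small-space derivations at once.

\begin{definition}\label{def_forced}
    Let $\alpha$ be a solution of $F$, let $\sigma$ be a variable order, and let $L \ge 1$.
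    A variable $z$ is \emph{$(\cA, L)$-forced} if some $\cA$-derivation from $F$ of length at most $L$ excludes all assignments that agree with $\alpha$ on the variables before $z$ and differ from $\alpha$ on $z$.
    Let $G_{\cA, L}(\alpha, \sigma)$ be the number of variables that are not $(\cA, L)$-forced.
\end{definition}

The rule of \cite{Her14, Liu20} infers a literal when $\tau$ clauses of the restricted formula imply it.
It is covered by taking $L = \tau$ and letting $\cA$ consist of the solution sets of $k$-CNFs with at most $\tau$ clauses.

\begin{theorem}\label{thm_ppsz}
    Let $\varepsilon$ be admissible and let $m = 2^k n^2$.
    Fix an assignment $\alpha$ and a family $\cA$ of at most $2^s$ sets.
    With probability $1 - o(1)$, a planted $k$-CNF with solution $\alpha$ has no other solution, and for every order $\sigma$ and every $L \ge 1$,
    \begin{equation*}
        G_{\cA, L}(\alpha, \sigma) \ge (1 - \varepsilon) n - \log L - \frac{4n}{\log s} - \log n - 3.
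    \end{equation*}
\end{theorem}
\begin{proof}
    An assignment $x \ne \alpha$ falsifies a planted clause with probability at least $2^{-k} / n$.
    So a second solution exists with probability at most $2^n e^{-n}$.

    For a set $R$ of variables and a variable $z \notin R$, let $Q(R, z)$ be the subcube in which the variables of $R$ are free, $z$ differs from $\alpha$, and all other variables agree with $\alpha$.
    For $Z$ disjoint from $R$, let $M(R, Z) \coloneqq \bigcup_{z \in Z} Q(R, z)$.
    There are at most $3^n$ such sets.
    Let $t \coloneqq 2n / \log s$.
    By Lemma~\ref{lem_tame}, with probability at least $1 - 3^n s^{-t} = 1 - (3/4)^n$, all of them have $|K(M(R,Z))| \le t$.
    Assume this and the conclusion of Lemma~\ref{lem_main}.

    Given $\sigma$ and $L$, let $r \coloneqq \lfloor t + \log (4nBL) \rfloor + 1$.
    If $r > n$, the claimed bound is negative.
    So assume $r \le n$, which implies $L \le 2^n$.
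    Let $R$ be the set of the last $r$ variables in $\sigma$, let $Z$ be the set of $(\cA, L)$-forced variables outside $R$, and let $M \coloneqq M(R, Z)$.
    For each $z \in Z$, the derivation that forces $z$ excludes all of $Q(R, z)$.
    By Lemma~\ref{lem_main}, $M$ is therefore covered by at most $n$ tame sets, each with a core of size at most $2BL$.
    Lemma~\ref{lem_cover}(\ref{cov_2}) gives
    \begin{equation*}
        \mu(M) \le \max\left\{ B,\ \tfrac{4}{3} \cdot 2nBL \right\} \le 4nBL < 2^{r - t}.
    \end{equation*}

    For $z \in Z$, let $\alpha^z \in Q(R,z)$ be $\alpha$ with $z$ flipped.
    We claim that $\alpha^z$ falsifies a clause in $K(M)$.
    If not, choose one literal that is true under $\alpha^z$ from each clause in $K(M)$.
    At least $2^{r - t}$ points of $Q(R, z)$ satisfy the chosen literals, and they all lie in $\core(M)$, a contradiction.

    If a clause is satisfied by $\alpha$ and falsified by $\alpha^z$, then its only true literal under $\alpha$ is over $z$; it is a critical clause in the sense of \cite{PPSZ05}.
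    Distinct variables in $Z$ thus give distinct clauses in $K(M)$, so $|Z| \le t$.
    The number of forced variables is at most
    \begin{equation*}
        r + t \le \varepsilon n + \log L + 2t + \log n + 3. \qedhere
    \end{equation*}
\end{proof}

In particular, for every constant $c$ and $\eta > 0$ there is a width $k = O(\log n)$ at which derivations of subexponential length in $n^c$ bits of memory leave $(1 - \eta) n$ variables to be guessed, whichever order is used.

\section{Remarks}\label{sec_remark}

Our bounds concern proofs, and algorithms whose memory states have a meaning that does not depend on the input formula.
They are not time-space lower bounds for arbitrary algorithms.
A state such as ``no assignment satisfying the first $j$ clauses of $F$ starts with $0$'' takes few bits, but the set it describes depends on $F$.
The counter of the derandomized PPSZ algorithm is also of this kind, which is why \S\ref{sec_unique} restricts only the inference rule.

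The argument needs $2^{-k} < \theta$, so it gives nothing for constant $k$.
We also do not know whether the factor $\log (k / \log s)$ between Theorems~\ref{thm_main} and~\ref{thm_upper} can be removed.

The main remaining problem is a lower bound of $2^{(1-\eta) n}$ for resolution with no restriction on space or depth.
In that setting the set of assignments excluded so far may have an exponentially long description, and the union bound in Lemma~\ref{lem_tame} no longer applies.

\begin{thebibliography}{ABRW02}

\bibitem[ABRW02]{ABRW02}
M.~Alekhnovich, E.~Ben-Sasson, A.~A. Razborov, and A.~Wigderson.
Space complexity in propositional calculus.
\emph{SIAM J. Comput.}, 31(4), 2002.

\bibitem[AI25]{AI25}
Y.~Alekseev and D.~Itsykson.
Lifting to bounded-depth and regular resolutions over parities via games.
In \emph{STOC}, 2025.

\bibitem[AR03]{AR03}
M.~Alekhnovich and A.~A. Razborov.
Lower bounds for polynomial calculus: non-binomial case.
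\emph{Proc. Steklov Inst. Math.}, 242, 2003.

\bibitem[BBI12]{BBI12}
P.~Beame, C.~Beck, and R.~Impagliazzo.
Time-space tradeoffs in resolution: superpolynomial lower bounds for superlinear space.
In \emph{STOC}, 2012.

\bibitem[BI13]{BI13}
C.~Beck and R.~Impagliazzo.
Strong ETH holds for regular resolution.
In \emph{STOC}, 2013.

\bibitem[BT16]{BT16}
I.~Bonacina and N.~Talebanfard.
Improving resolution width lower bounds for $k$-CNFs with applications to the Strong Exponential Time Hypothesis.
\emph{Inf. Process. Lett.}, 116:120--124, 2016.

\bibitem[BT17]{BT17}
I.~Bonacina and N.~Talebanfard.
Strong ETH and resolution via games and the multiplicity of strategies.
\emph{Algorithmica}, 79(1), 2017.

\bibitem[EI25]{EI25}
K.~Efremenko and D.~Itsykson.
Strong ETH holds for bounded-depth resolution over parities.
\emph{Electronic Colloquium on Computational Complexity}, 2025.

\bibitem[ET01]{ET01}
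J.~L. Esteban and J.~Tor\'{a}n.
Space bounds for resolution.
\emph{Inf. Comput.}, 171(1), 2001.

\bibitem[FPPR17]{FPPR17}
N.~Fleming, D.~Pankratov, T.~Pitassi, and R.~Robere.
Random $\Theta(\log n)$-CNFs are hard for cutting planes.
In \emph{FOCS}, 2017.

\bibitem[Her14]{Her14}
T.~Hertli.
3-SAT faster and simpler: Unique-SAT bounds for PPSZ hold in general.
\emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem[HP17]{HP17}
P.~Hrube\v{s} and P.~Pudl\'{a}k.
Random formulas, monotone circuits, and interpolation.
In \emph{FOCS}, 2017.

\bibitem[Liu20]{Liu20}
S.~C. Liu.
Simpler partial derandomization of PPSZ for $k$-SAT.
arXiv preprint, January 2020.

\bibitem[LZ26]{LZ26}
X.~Li and Y.~Zhong.
Non-malleable affine extractors with small error and complexity lower bounds.
arXiv:2610.02407, 2026.

\bibitem[Maj26]{Maj26}
R.~Majdoddin.
Lowered crossover points of Anthropic's subexponential 3-SAT algorithm.
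arXiv:2610.41622, 2026.

\bibitem[MIT26]{MIT26}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem[NZ96]{NZ96}
N.~Nisan and D.~Zuckerman.
Randomness is linear in space.
\emph{J. Comput. Syst. Sci.}, 52(1), 1996.

\bibitem[PI00]{PI00}
P.~Pudl\'{a}k and R.~Impagliazzo.
A lower bound for DLL algorithms for $k$-SAT.
In \emph{SODA}, 2000.

\bibitem[PPSZ05]{PPSZ05}
R.~Paturi, P.~Pudl\'{a}k, M.~E. Saks, and F.~Zane.
An improved exponential-time algorithm for $k$-SAT.
\emph{J. ACM}, 52(3), 2005.

\bibitem[PST17]{PST17}
P.~Pudl\'{a}k, D.~Scheder, and N.~Talebanfard.
Tighter hard instances for PPSZ.
In \emph{ICALP}, 2017.

\bibitem[REGR26]{REGR26}
S.~F. de~Rezende, D.~Engstr\"{o}m, Y.~Ghannane, and K.~Risse.
Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size.
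arXiv:2604.28172, 2026.

\bibitem[ST20]{ST20}
D.~Scheder and N.~Talebanfard.
Super strong ETH is true for PPSZ with small resolution width.
In \emph{CCC}, 2020.

\bibitem[US26]{US26}
Y.~Uezato and S.~Sonoda.
Uniform subexponential $\mathsf{TC}^0$-Frege refutations of CNFs.
arXiv:2612.06123, 2026.

\end{thebibliography}

\end{document}
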